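\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\Tp}{T_{\text{\rm pull-in}}}
\newcommand{\wn}{\omega_{\rm n}}

\begin{document}
\title{Global stability of charge-pump phase-locked loop: the exact pull-in range
for damping at least $1/4$ and its order for smaller damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order charge-pump phase-locked loop with a proportionally-integrating
filter is considered, with overload modelled as saturation of the oscillator
frequency at zero. Kuznetsov, Matveev, Yuldashev, and Yuldashev estimated its
pull-in range from above. We prove that their estimate is the exact pull-in range
when the damping factor $\zeta$ is at least $1/4$. The proof covers all initial
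states, including those that lead to cycle slipping or overload. A period-4 cycle
with overload shows that $1/4$ cannot be replaced by $1/5$. For $\zeta\le1/4$ we
prove that the limiting reference period of the pull-in range, multiplied by the
natural frequency of the loop, lies between two absolute positive multiples of
$\zeta^{1/5}$.
\end{abstract}

\section{Introduction}

Clock generators and frequency synthesizers commonly rely on the Charge-Pump
Phase-Locked Loop (CP-PLL). The state of such a circuit at power-up is unknown, so
a designer needs to know the reference frequencies for which it locks from every
state. These frequencies form the pull-in range. Small-signal analysis cannot
determine this range, because far from lock the phase detector skips edges and the
Voltage Controlled Oscillator (VCO) may be overloaded.

The linear theory of the CP-PLL goes back to F.~Gardner \cite{Gardner}. A nonlinear
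discrete time model was proposed by M.~van Paemel \cite{Paemel}; it was corrected
and supplied with a full treatment of overload in \cite{Model}. Lyapunov methods
were applied to the dynamics near lock in \cite{Curran}, and two large-signal modes
of oscillation were identified in \cite{Razavi}. For behavioural models of
individual designs, locking has been verified by computer, using reachable sets
\cite{Althoff} or sums of squares \cite{Asad}.

The closest work is \cite{KMYY}. It defines the hold-in and pull-in ranges of the
CP-PLL, computes the former, and bounds the latter from above by means of period-3
cycles. It leaves open whether other oscillations reduce the pull-in range further.
We know of no later improvement of that bound, and of no earlier positive lower
bound for this model.

This paper settles the question for damping factors $\zeta\ge1/4$, which include
the customary design values $1/\sqrt2$ and $1$: the bound of \cite{KMYY} is exact
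(Theorem~\ref{thm:exact}). Some restriction on the damping is necessary, since the
bound is not exact for a value of $\zeta$ slightly above $1/5$
(Proposition~\ref{prop:four}). For $\zeta\le1/4$ we determine the pull-in range up
to constant factors (Theorem~\ref{thm:small}). All results concern the ideal
second-order loop whose VCO stops during overload.

\section{Mathematical model of the charge-pump phase-locked loop}

We use the circuit of \cite{KMYY}. The reference (Ref) produces an edge once per
period $T_{\rm ref}$, and the VCO produces one whenever its phase $\theta$ reaches
an integer. The phase-frequency detector has a state $s\in\{-1,0,1\}$. A Ref edge
replaces $s$ by $\min\{s+1,1\}$, a VCO edge replaces it by $\max\{s-1,-1\}$, and
simultaneous edges set it to $0$. The current $sI_p$ feeds a filter with transfer
function $R+1/(C\,\cdot)$, that is, a resistor $R$ in series with a capacitor $C$.
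If $v_c$ is the capacitor voltage, the VCO frequency is
$\omega^{\rm free}_{\rm vco}+K_{\rm vco}(v_c+RI_ps)$ as long as this quantity is
positive.

The natural frequency and the damping factor,
\[
 \wn=\sqrt{K_{\rm vco}I_p/C},\qquad \zeta=\tfrac12R\sqrt{K_{\rm vco}I_pC},
\]
do not depend on $T_{\rm ref}$. We measure time in units of $1/\wn$ and put
\[
 T=\wn T_{\rm ref},\qquad a=2\zeta,\qquad
 w=(\omega^{\rm free}_{\rm vco}+K_{\rm vco}v_c)/\wn .
\]
The parameters of \cite{KMYY} are $\alpha=aT$ and $\beta=T^2/2$. We call $w$ the
\emph{level}, and write $\xi^\pm=\max\{\pm\xi,0\}$.

\subsection{Overload}
A statement about all initial states requires a rule for overload. As in
\cite[Sec.~VIII]{Model}, the VCO stops when the above expression for its frequency
is not positive. The model becomes
\begin{equation}\label{eq:model}
 \dot w=s,\qquad \dot\theta=(w+as)^+ .
\end{equation}

\subsection{Locked states}
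A maximal time interval with $s=1$ is an \emph{up pulse} (U), and one with $s=-1$
is a \emph{down pulse} (D). Simultaneous edges in the state $s=0$ count as an up
pulse of zero width. An incomplete initial pulse is discarded. Let $Tp_k$ be the
signed width of the $k$th pulse, let $w_k$ be the level after it, and let
$u_k=Tw_k-1$. These are the variables of \cite{KMYY}. A trajectory \emph{locks} if
$(p_k,u_k)\to(0,0)$.

\section{Nonlinear discrete time CP-PLL model}

\subsection{Transitions between pulses}
During a pulse of width $x$ the level moves between a lower value $m$ and an upper
value $M=m+x$. For an up pulse and a down pulse, respectively, put
\[
 E=\int_m^M(\xi+a)^+d\xi,\quad y=x\bmod T;\qquad\qquad
 \hat S=\int_m^M(\xi-a)^+d\xi,\quad S=\hat S\bmod1 .
\]
An up pulse runs from a Ref edge to the next VCO edge, so $E\le1$. A down pulse
runs from a VCO edge to the next Ref edge, so $0<x<T$ and $M>0$. An up pulse
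\emph{slips} if $x\ge T$, and a down pulse slips if $\hat S\ge1$.

Consider a \emph{step}, that is, two consecutive pulses. Let $w$ be the level
between them, and mark the second pulse by primes. The phase grows by one between
successive VCO edges. For the four types of steps this gives
\begin{equation}\label{eq:steps}
\begin{aligned}
 &\text{UU:}\quad E'=1-w^+(T-y),&\qquad&\text{UD:}\quad w(T-y-x')=1,\\
 &\text{DD:}\quad w(T-x')=1-S,&&\text{DU:}\quad E'=1-S-w^+T .
\end{aligned}
\end{equation}
Without overload, \eqref{eq:steps} is the discrete time model of \cite{KMYY}.

\subsection{Energy of a pulse}
Let $\psi_M(x)=x(1-TM+Mx)$ and $\phi_m(x)=x(Tm-1+mx+x^2)$. The \emph{energy} of a
pulse is
\begin{equation}\label{eq:W}
 W=\frac{(Tm-1)(TM-1)}{T}+Mx^2
  =\frac{(TM-1)^2}{T}+\psi_M(x)=\frac{(Tm-1)^2}{T}+\phi_m(x).
\end{equation}
The quadratic part of $TW$ is $u_k^2-2\beta p_ku_k+2\beta p_k^2$. This is the local
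Lyapunov function used in \cite{KMYY}, following \cite{Curran}. The cubic
correction in \eqref{eq:W} makes $W$ exactly invariant on UD steps without
slipping, at any amplitude.

\section{The pull-in range and non-local analysis}

\begin{definition}[\cite{KMYY}]
The hold-in range is the largest interval $0<T_{\rm ref}<T_{\text{\rm hold-in}}$ on
which the steady state $p=u=0$ is asymptotically stable and has no overload nearby.
The pull-in range is its largest subinterval $0<T_{\rm ref}<\Tp$ on which every
trajectory locks.
\end{definition}

We use two results of \cite[Theorems 1 and 2]{KMYY}. First, the hold-in range
contains all periods with $T<\sqrt3$ and $aT<1$. Second,
\begin{equation}\label{eq:known}
 \wn\Tp\le\min\{\sqrt3,\,1/a\}.
\end{equation}
Here $1/a$ is the threshold of local overload. The bound $\sqrt3$ comes from
period-3 cycles that branch off the steady state at $T=\sqrt3$. Near this value,
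and for $aT<1$, they are free of overload, so \eqref{eq:known} applies to
\eqref{eq:model}.

\subsection{The exact pull-in range}
For $a\ge1/2$ and $T\le\min\{\sqrt3,1/a\}$, the energy can grow, after an initial
transient, only on DU steps. In Appendix~\ref{app:exact} we show that this growth
never exceeds the loss on the adjacent steps. This leads to the main result.

\begin{theorem}\label{thm:exact}
Let $\zeta\ge1/4$. If $\alpha\le1$ and $\beta\le3/2$, then every trajectory of
\eqref{eq:model} locks. Consequently, for $\zeta\ge1/4$,
\begin{equation}\label{eq:exact}
 \Tp=\min\bigg\{\sqrt{\frac{3C}{K_{\rm vco}I_p}},\ \frac1{K_{\rm vco}I_pR}\bigg\}.
\end{equation}
\end{theorem}

Both terms matter: the first is the smaller one for $1/4\le\zeta<1/\sqrt{12}$, and
the second for $\zeta>1/\sqrt{12}$. The cycle constructed in
Appendix~\ref{app:four} shows that the assumption cannot be relaxed to
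$\zeta\ge1/5$.

\begin{prop}\label{prop:four}
For some $\zeta\in(0.201,0.205)$ and $T<1.66$, model \eqref{eq:model} has a
period-4 cycle with overload. For this $\zeta$, equality \eqref{eq:exact} fails.
\end{prop}

\subsection{The pull-in range for small damping}
For small $T$ and $a\le1/2$, the loop near lock resembles a damped oscillator. Over
one oscillation of amplitude $A$, the resistor lowers $W/T$ by an amount of order
$aA^2$. The sampling changes it by an amount of order $T^5A^3$, whose sign depends
on where the Ref edges fall. In Appendix~\ref{app:small} we compute this balance
and obtain the following.

\begin{theorem}\label{thm:small}
There are absolute constants $c_-,c_+>0$ such that, for model \eqref{eq:model} and
all $0<\zeta\le1/4$,
\[
 c_-\,\zeta^{1/5}\sqrt{\frac{C}{K_{\rm vco}I_p}}\ \le\ \Tp\ \le\
 c_+\,\zeta^{1/5}\sqrt{\frac{C}{K_{\rm vco}I_p}} .
\]
\end{theorem}

For small $\zeta$, the upper bound comes from cycles with period of order
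$\zeta^{-1/5}$ that involve neither slipping nor overload. They coexist with the
stable locked state. Thus oscillations of high period do restrict the pull-in
range, a possibility raised in \cite{KMYY}.

\section{Conclusions}
The pull-in range of model \eqref{eq:model} has been found exactly for
$\zeta\ge1/4$, and up to constant factors for all smaller damping. The least
threshold above which \eqref{eq:exact} always holds lies in $(1/5,1/4]$. Its value,
and numerical values of $c_\pm$, are not determined here.

\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We first treat single steps, then a DU step together with its neighbours, and
finally a whole trajectory.

\subsection{Single steps}
The first two lemmas hold for all $a,T>0$.

\begin{lemma}\label{lem:onesign}
If all but finitely many pulses have the same type, the trajectory locks.
\end{lemma}
\begin{proof}
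The levels are eventually monotone. Along down pulses they are positive, hence
bounded. Along up pulses with $w>1/T$, the inequality $wx'\le E'$ and
\eqref{eq:steps} give $x'\le x-(T-1/w)$, which cannot continue indefinitely. So the
levels converge in both cases, and the widths tend to zero. Now \eqref{eq:steps}
gives $w\to1/T$.
\end{proof}

\begin{lemma}\label{lem:id}
For a step with intermediate level $w\ge0$,
\begin{align}
 \text{\rm UD:}\quad&W'=(Tw-1)^2/T+\psi_w(y),\qquad \psi_w(y)=-wyx';\label{eq:UD}\\
 \text{\rm UU:}\quad&W'=(Tw-1)^2/T+\psi_w(y)-yx'\big(a+\tfrac{x'}2\big)
   -x'^2\big(a-\tfrac{x'}2\big),\qquad\psi_w(y)=yE';\label{eq:UU}\\
 \text{\rm DD:}\quad&W-W'=(x+x')(wx-S)+x^3;\label{eq:DD}\\
 \text{\rm DU:}\quad&W'-W=(x'-x)\big[(w+x)x-S+xx'+\tfrac12x'^2-ax'\big].\label{eq:DU}
\end{align}
In the first two cases, $W\ge(Tw-1)^2/T+\psi_w(y)+x-y$.
\end{lemma}
\begin{proof}
Write both energies in the form \eqref{eq:W} based at the level $w$, and eliminate
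$Tw-1$ from $\phi_w$ and $\psi_w$ by \eqref{eq:steps}, using $E'=x'(w+a+x'/2)$. For
the last claim, $\psi_w(x)-\psi_w(y)=(x-y)(1+w(x+y-T))$, and $x\ge T$ if $x\ne y$.
\end{proof}

In the rest of this appendix
\[
 a\ge\tfrac12,\qquad T\le\sqrt3<\tfrac74,\qquad aT\le1 .
\]
An up pulse starting at a nonnegative level has $x(1+x)/2\le E\le1$, so
$x\le1\le2a$. Hence $W$ does not increase on UD steps, or on UU steps with $w\ge0$.
To treat DD steps, put
\[
 \chi(z)=z\big(w-\tfrac12+\tfrac z2\big),\qquad J(z,x)=xz+(1-x)z^2+z^3 .
\]
For $0<x<2$ and $z\ge0$, the function $J$ increases in $z$ and $J\ge z^3/2$. This
is obvious for $x\le1$, and follows from $(1-x)^2<2x$ for $1<x<2$.

\begin{lemma}\label{lem:DD}
Consider a DD step with successive widths $z,x$ and intermediate level $w$. Let
$Z=1-w(T-x)$, and let $D$ be the loss of energy on this step.
\begin{enumerate}
\item[i)] If $w\ge1/2$, then $Z\le\chi(z)$ and $2D\ge J(z,x)$.
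\item[ii)] If $w<1/2$, then $D\ge x+1/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:steps}, $Z$ is the value of $S$ for the first pulse. Thus
$Z\le\int_w^{w+z}(\xi-\frac12)^+d\xi$ and $D=(z+x)(wz-Z)+z^3$. This gives i).

For ii), let $\rho=\sqrt{2Z}<\sqrt2$. Then $\rho^2\ge2-T+x\ge x+1/4$. Hence
$|\rho-1|\le1/2$ and $x\le\rho^2-1/4\le\rho+1/2$. The integral bound gives
$h:=z-\rho\ge1/2-w>0$. Substituting $w\ge1/2-h$ into $D$, we get
\[
 D\ge\tfrac12J(\rho,x)+h\big(\tfrac32\rho^2+\rho-x\rho+\tfrac x2\big)
 +h^2\big(\rho+\tfrac12-x\big)\ge\tfrac12J(\rho,x).
\]
Finally,
$J(\rho,x)\ge x\rho(1-\rho)+(x+\frac14)(1+\rho)
=2x-x(\rho-1)^2+\frac{1+\rho}4\ge2x+\frac18$.
\end{proof}

\subsection{A DU step and its neighbours}
Consider a DU step that has a preceding step. Its down pulse has width $x$, energy
$W_0$, and phases $\hat S,S$, and goes from the level $w$ to $m=w-x$. Its up pulse
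has width $r$ and energy $W_1$, and ends at $M=m+r$. The next pulse has energy
$W_2$. Put
\[
 d=r-x,\qquad Z=1-w(T-x),\qquad G=W_1-W_0,\qquad D'=W_1-W_2 .
\]
If the preceding step is DD, let $z$ and $D$ be as in Lemma~\ref{lem:DD}. If it is
UD, put $z=D=0$; in that case \eqref{eq:steps} yields
\begin{equation}\label{eq:afterUD}
 Z\le0,\qquad w>1/T\ge a,\qquad m\ge w+1/w-T>0 .
\end{equation}

\begin{lemma}\label{lem:main}
We have $M>0$, and the net loss $\Delta=D-G+D'$ satisfies the following.
\begin{enumerate}
\item[i)] If $m<0$, or $\hat S\ge1$, or $w<1/2$, then
 $\Delta\ge\min\{1/108,T/4\}$.
\item[ii)] Otherwise $\Delta\ge c\,(z^3+|d|^3)$ with an absolute constant $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a parameter $t\in[0,1]$ we shall use $Q=t^2+t/2-1/2$ and the inequality
\begin{equation}\label{eq:poly}
 t-4t^2+6t^4-t^6=t(t+1)(2t-1)^2-t^2(1-t^2)^2\ge-\tfrac4{27}.
\end{equation}

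\emph{Case 1: $m=-\mu<0$.} By \eqref{eq:afterUD}, the preceding step is DD. Since
$w<x<T$, we have $S=\hat S=\frac12((w-a)^+)^2<1$. Also $a<1$. Indeed, otherwise
$T\le1$ and
\[
 \tfrac34\le1-x(T-x)\le Z\le\tfrac12\big((w+z-a)^+\big)^2\le\tfrac12 .
\]
The DU relation gives $M+a>0$ and $(M+a)^2=2-2S+((m+a)^+)^2$. Therefore
\[
 (a+\tfrac16)^2\le2-(\sqrt3-a)^2\le(M+a)^2\le2+a^2\le(1+a)^2,
\]
where the first inequality follows by convexity from the values at $a=1/2$ and
$a=1$. So $1/6\le M\le1$.

Let $y=r\bmod T$. If the next step is UD, then $\psi_M(y)\le0$. If it is UU, then
$x'(a+x'/2)\ge E'/3$ in \eqref{eq:UU}, because $M\le2a$. In both cases
$W_2\le(TM-1)^2/T+\frac23\psi_M(y)$. Since $\psi_M(y)\le\psi_M(r)$ and $r=M+\mu$,
\[
 W_2-\tfrac1T\le TM^2-2M+\tfrac23(M+\mu)\big(1-TM+M(M+\mu)\big).
\]
The right-hand side is convex in $M\ge0$. Its values at $M=1$ and $M=1/6$ are
\[
 -\tfrac{2-T}3+\tfrac23\mu(3-T+\mu),\qquad
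 \tfrac{3T-71}{324}+\tfrac23\mu\big(\tfrac{19}{18}-\tfrac T6+\tfrac\mu6\big).
\]
Both are at most $-\frac1{12}+\frac23\mu(3-T+\mu)$. Moreover,
$T-\mu=w+(1-Z)/w\ge2\sqrt{1-Z}\ge\frac32(1-Z)$. Hence
$W_2-1/T\le-\frac1{12}+\mu(1+Z)$. On the other hand,
$W_0-1/T=Tw^2-2w+xZ=-w+w^2x+\mu Z$. Thus
\begin{equation}\label{eq:neg}
 \Delta\ge D-x(1-w^2)+\tfrac1{12}.
\end{equation}
If $w\ge1$ or $w<1/2$, Lemma~\ref{lem:DD} gives $\Delta\ge1/12$.

It remains to consider $w=1-t^2$ with $0<t\le1/\sqrt2$. Then
\[
 Z\ge1-\tfrac74w+w^2+w\mu=\chi(t)+Q^2+w\mu .
\]
The positive root $\xi$ of $\chi(\xi)=Z$ therefore satisfies
$t\le\xi\le\min\{z,\sqrt2\}$ and $(\xi-t)(w+\frac{\xi+t-1}2)\ge w\mu$. Since
$w\ge1/2$, it follows that $\xi-t\ge\mu/\max\{1,\xi+t\}$. We claim that
\[
 J(\xi,x)-J(t,w)=\mu\xi(1-\xi)+(\xi-t)\big[1+(t^2+\xi)(\xi+t)\big]
 \ge\mu(4t^2-2t^4)=2\mu(1-w^2).
\]
If $\xi+t\le1$, the left-hand side is at least $\mu$, and $t\le1/2$. If $\xi+t>1$,
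then $1/2<\xi\le\sqrt2$, and the left-hand side is at least
$\mu[\xi(2-\xi)+\frac1{\xi+t}+t^2]\ge\mu(1+t^2)$. This suffices because
$(1-t^2)(1-2t^2)\ge0$. The claim, \eqref{eq:neg}, and \eqref{eq:poly} give
\[
 2\Delta\ge J(t,w)-2w(1-w^2)+\tfrac16=t-4t^2+7t^4-2t^6+\tfrac16\ge\tfrac1{54}.
\]

In the remaining cases $m\ge0$, and the DU relation reads
\begin{equation}\label{eq:E}
 r(m+a+r/2)=1-S-mT .
\end{equation}
Hence $r\le1$, $M>0$, $D'\ge0$, and $\phi_m(r)=r(r^2/2-ar-S)\le0$. In particular,
$-G\ge\phi_m(x)=x(Tm-1+wx)$.

\emph{Case 2: $m\ge0$, and $\hat S\ge1$ or $w<1/2$.} If $\hat S\ge1$, then
$wx\ge1+x/2$, so $\Delta\ge Tmx+x^2/2\ge Twx/4\ge T/4$. If $w<1/2$, the preceding
step is DD by \eqref{eq:afterUD}. Then $G\le x$ and Lemma~\ref{lem:DD} give
$\Delta\ge1/16$. This completes the proof of i).

From now on $m\ge0$, $w\ge1/2$, and $S=\hat S$. For either type of the preceding
step, $Z\le\chi(z)$ and $2D\ge J(z,x)$. By \eqref{eq:DU} and \eqref{eq:E},
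\begin{gather}
 G=d\,B,\qquad B=wx-S+xr+r^2/2-ar,\notag\\
 Z=r(w-x+a+r/2)+S+x(w-T),\qquad
 S\ge\eta(w-a-\eta/2)\ \text{ for }\eta\in\{0,x\}.\label{eq:Z}
\end{gather}

\emph{Case 3: $d\le0$.} If $w\ge a$, then $S\le(w-a)x$, so $B\ge a|d|$ and
$-G\ge d^2/2$. If $w<a$, then $S=0$ and $Z>0$. The preceding pulse is then a down
pulse that gains phase, so $z\ge a-w$. Hence $B\ge w|d|-rz$ and
$-G\ge d^2/2-x^2z/4$. Here $x<\min\{a,T\}\le1$, so $x^2z/4\le D/2$. In both
situations $\Delta\ge D/2+d^2/2\ge z^3/8+d^2/2$. This gives ii), as $|d|<2$.

\emph{Case 4: $d>0$.} Write $d=rt^2$ with $0<t<1$. Taking $\eta=x$ in \eqref{eq:Z},
we get
\begin{equation}\label{eq:G}
 2G\le d\,[(x+r)^2-d].
\end{equation}
We need a lower bound for $z$. Let $0<\xi\le r$, $\sigma=\xi(1-\xi)/2$, $\tau\ge T$,
and $\eta\in\{0,x\}$. If $z<\xi$, then $Z<\chi(\xi)=w\xi-\sigma$. The definition of
$Z$ and \eqref{eq:Z}, with $a\ge1/2$ and $r>\eta$, then give
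\[
 w(\tau-x+\xi)>1+\sigma,\qquad
 w(r+x+\eta-\xi)<Y:=(\tau+r)x-\tfrac{r(1+r)}2+\tfrac{\eta(1+\eta)}2-\sigma .
\]
Both coefficients of $w$ are positive. Eliminating $w$, we conclude that
\begin{equation}\label{eq:test}
 F:=(1+\sigma)(r+x+\eta-\xi)-(\tau-x+\xi)Y\ge0\quad\Longrightarrow\quad z\ge\xi .
\end{equation}

\emph{Case 4a: $r\le1/2$ and $t^2\le1/5$.} Take $\xi=2d$, $\eta=x$, $\tau=\sqrt3$.
Then
\[
 F=x^3+d\big[\tfrac32\tau-1-(2\tau-\tfrac32)x-2x^2\big]
   -d^2\big[\tfrac32\tau-2+\tfrac92x+d\big].
\]
The last bracket is less than $3$, and $d\le x/4$. So
$F\ge d(\frac32-\frac{11}4x+2x^2)>0$, and $z\ge2d$. Since $x+r\le1$, inequality
\eqref{eq:G} gives $2G\le2dx\le xz$. Hence $2\Delta\ge z^3$, and ii) follows.

\emph{Case 4b: $r>1/2$ or $t^2>1/5$.} Take $\xi=rt$, $\eta=0$, $\tau=7/4$. Then
\[
 F=r^2\big(\tfrac74+r\big)Q^2
 +r(1-r)\Big[\frac{(3t-1)(11t+3)}{16}+r\,\frac{5t^2-1}4\Big].
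\]
This is nonnegative if $t^2>1/5$. Otherwise $r>1/2$, and
\[
 16F/r^2\ge36Q^2+10t^2-2+\min\{0,(3t-1)(11t+3)\}.
\]
The two possible values of the right-hand side are
\[
 (6t^2+3t-\tfrac52)^2+(4t^2-3t+\tfrac34),\qquad(6t^2+3t-1)^2+(19t^2-14t+3).
\]
Both are positive, since the added quadratics have negative discriminants. Thus
$z\ge rt\ge d$. As $x<1$, we have $J(z,x)\ge J(rt,x)+z^3-r^3t^3$. Together with
\eqref{eq:G} this yields
\begin{equation}\label{eq:fg}
 2\Delta\ge z^3-r^3t^3+r^2(f-rg)+2D',\qquad
 f=t+t^2-t^3+t^4,\quad g=t^2(5-t-5t^2+t^4).
\end{equation}

Put $\nu=\frac34(r-\frac45)^+\le\frac3{20}$. We show that $2D'\ge r\nu$; only
$r>4/5$ needs attention. If $r\ge T$, Lemma~\ref{lem:id} gives
$D'\ge r-(r\bmod T)\ge r/2$. If $r<T$, put $E'=1-M(T-r)$. By \eqref{eq:E},
\[
 E'-\nu\big(M+a+\tfrac\nu2\big)
 =\big[(2r-\nu)m+S+(r-\nu)(a-\tfrac12)\big]
  +r\big(\tfrac12+\tfrac32r-T\big)-\nu\big(r+\tfrac12+\tfrac\nu2\big).
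\]
The square bracket is at least half of $(T+r)m+S+r(a-\frac12)=1-r(1+r)/2$. Using
$T<7/4$ and $r+\frac12+\frac\nu2<\frac85$, we see that the whole expression is at
least $\frac54r^2-\frac{27}{10}r+\frac{73}{50}>0$. So the next pulse is an up pulse
wider than $\nu$, and \eqref{eq:UU} gives $2D'\ge r\nu$.

The function $f-rg+\nu$ is affine in $r$ on $[0,\frac45]$ and on $[\frac45,1]$. At
$r=0$ it is at least $t$. At $r=4/5$ it is at least $t/25$, because
\[
 5f-4g=t\big[t(2t-1)^2(\tfrac{11}2-t-t^2)+22t^2-\tfrac{41}2t+5\big]\ge t/5 .
\]
At $r=1$ it is at least $\frac3{20}-\frac4{27}=\frac1{540}$, because $f-g$ is the
polynomial in \eqref{eq:poly}. Hence \eqref{eq:fg} gives
$2\Delta\ge z^3-r^3t^3+r^2t/540\ge z^3/540$. Since $z\ge d$, this proves ii).
\end{proof}

\subsection{Convergence to the locked state}
By Lemma~\ref{lem:onesign}, we may assume that there are infinitely many DU steps.
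By Lemma~\ref{lem:main}, all pulses from some point on have a positive upper level
$M$. For such pulses
\begin{equation}\label{eq:coercive}
 W\ge(1-T/2)\big[(TM-1)^2/T+Mx^2\big].
\end{equation}
This is clear if $TM\le1$. Otherwise it follows from
$2x(TM-1)\le(TM-1)^2+TMx^2$.

Group each DU step with the step after it, and also with the step before it if that
step is DD. These groups are disjoint. The energy falls by $\Delta\ge0$ over each
group and does not increase on the other steps. Hence $\Delta\to0$. The energies
$W_0$ are bounded, and by \eqref{eq:coercive} so are the levels $w$. Eventually only
alternative ii) of Lemma~\ref{lem:main} occurs, and therefore $z\to0$ and $d\to0$.

Let $(w,x)$ be a limit point of the corresponding pairs. From $Z\le\chi(z)$ and
\eqref{eq:Z} we obtain
\[
 x(3w-x-T)\le1-w(T-x)\le0 .
\]
The second inequality gives $x<T$ and $3w-x-T\ge(3-T^2+x^2)/(T-x)$. Since
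$T^2\le3$, this forces $x=0$. Thus $x,r\to0$, and $m\to1/T$ by \eqref{eq:E}. So
$W_1\to0$. Only DU steps can increase the energy, so $W\to0$ along the whole
trajectory. By \eqref{eq:coercive}, the trajectory locks.

The periods with $T<\min\{\sqrt3,1/a\}$ lie in the hold-in range. Together with
\eqref{eq:known}, this proves \eqref{eq:exact}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

We compute the change of energy over one oscillation, in the spirit of the
subharmonic Melnikov method, and derive both bounds from it. Throughout,
$0<a\le1/2$, the period $T$ is smaller than a suitable absolute constant, and the
constants in $O(\cdot)$ are absolute.

\subsection{Energy balance over one oscillation}
Put $v_k=u_k/T$ and $\delta_k=p_{k+1}-p_k$. Without slipping and overload,
\eqref{eq:steps} becomes
\begin{equation}\label{eq:rec}
 u_k+(1+u_k)\delta_k+\tfrac{T^2}2\big[(p_k^-)^2+(p_{k+1}^+)^2\big]
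 +aT(p_{k+1}^+-p_k^-)=0,\qquad v_{k+1}=v_k+Tp_{k+1}.
\end{equation}
For $u_k>-1$, the left-hand side of the first equation increases in $p_{k+1}$ with
slope at least $1+u_k$. So \eqref{eq:rec} defines a continuous map of $(v_k,p_k)$.
We first study this map on its own. Let
\[
 H_k=W/T=v_kv_{k-1}+(1+T\max\{v_k,v_{k-1}\})p_k^2,\qquad v_{k-1}=v_k-Tp_k .
\]
The identities of Lemma~\ref{lem:id}, with $y=x$ and $S=\hat S$, give
\begin{equation}\label{eq:dH}
 H_{k+1}-H_k=-aTP_k+\tfrac12T^2\Gamma_k,\qquad
 P_k=(p_k+p_{k+1})(p_{k+1}^+-p_k^-)\ge0,
\end{equation}
where $\Gamma_k$ equals $p_{k+1}^2\delta_k$ on UU steps, $-p_k^2\delta_k$ on DD
steps, $(p_k+p_{k+1})\delta_k^2$ on DU steps, and $0$ on UD steps.

Let $|(v_0,p_0)|\le2A$, where $0<A\le2$, and let $kT\le20$. By \eqref{eq:rec} and
the discrete Gronwall inequality, $(v_k,p_k)=O(A)$ and
\begin{equation}\label{eq:euler}
 \delta_k=-Tv_k-aTp_k+O(T^2A^2+aT^2A).
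\end{equation}
Hence $(v_k,p_k)$ differs by $O(TA)$ from the value at time $kT$ of the solution of
\begin{equation}\label{eq:osc}
 \dot v=p,\qquad\dot p=-v-ap
\end{equation}
with the same initial state. Also $H_k=(1+O(T))(v_k^2+p_k^2)$,
$P_k=2p_k^2+O(TA^2)$, and $\Gamma_k=O(TA^3)$. Therefore
\begin{equation}\label{eq:crude}
 H_k\le H_0+O(T^2A^3),\qquad H_k=H_0+O(aA^2+T^2A^3).
\end{equation}

Call $k$ a \emph{top} if $p_k\ge0>p_{k+1}$. At a top, \eqref{eq:rec} gives
$0\le p_k<Tv_k$, so $H_k=v_k^2(1+O(T^2))$. For a nonzero solution of
\eqref{eq:osc}, the zeros of $p$ are simple and are spaced by
$\pi/\sqrt{1-a^2/4}$. Near each of them $\delta_k$ has a fixed sign, by
\eqref{eq:euler}. So every nonzero solution of \eqref{eq:rec} under consideration
reaches a top with $kT\le20$. If $0$ is a top, the next top $n$ satisfies
$nT=2\pi/\sqrt{1-a^2/4}+O(T)$, and exactly one $j\in(0,n)$ has
$p_j<0\le p_{j+1}$. For $k\in\{0,j\}$ put
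\[
 \sigma_k=\frac{|p_{k+1}|-|p_k|}{|p_{k+1}|+|p_k|},\qquad b_k=\sigma_k-\sigma_k^3 .
\]

\begin{lemma}\label{lem:turn}
If $0$ is a top and $v_0=A\le2$, then
\begin{equation}\label{eq:turn}
 H_n-H_0=-\kappa aA^2+\frac{T^5A^3}{24}\big[b_0+b_j+O(A+T)\big]
 +O\big(T^4A^2|p_n-p_0|+T^3A^2|v_n-v_0|\big),
\end{equation}
where $\kappa$ lies between two positive absolute constants.
\end{lemma}
\begin{proof}
We write $\Gamma_k$ as a telescoping term plus a small remainder. Abbreviate
$p=p_k$, $p'=p_{k+1}$, $\delta=\delta_k$, and put
$\varepsilon=T^4A^3(A+T)+aT^2A^3$. On UU steps (upper sign) and DD steps (lower
sign),
\[
 \Gamma_k=\tfrac13(|p'|^3-|p|^3)+\tfrac12(p+p')\delta^2\pm\tfrac16\delta^3 .
\]
By \eqref{eq:euler}, $H_k=v_k^2+pp'+O(TA^3+aTA^2)$. With \eqref{eq:crude} this gives
\begin{equation}\label{eq:delta}
 \delta^2=T^2(A^2-pp')+O\big(T^2A^2(TA+T^2+a)\big).
\end{equation}
Multiply by $\delta$ and use $3pp'\delta=p'^3-p^3-\delta^3$. For
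$k\notin\{0,j\}$ we obtain
\begin{equation}\label{eq:Gamma}
 \Gamma_k=\Lambda(p')-\Lambda(p)+\tfrac12(p+p')\delta^2+O(\varepsilon),\qquad
 \Lambda(p)=\tfrac13|p|^3+\tfrac16T^2\big(A^2|p|-\tfrac13|p|^3\big).
\end{equation}
For $k\in\{0,j\}$, we have $|p|+|p'|=|\delta|=TA(1+O(T+a))$ by \eqref{eq:delta}.
Hence
\[
 \Gamma_k-\tfrac12(p+p')\delta^2=\tfrac12\sigma_k|\delta|^3,\qquad
 \Lambda(p')-\Lambda(p)=\tfrac1{12}T^3A^3\big(5\sigma_k+\sigma_k^3+O(T+a)\big).
\]
At these two indices, \eqref{eq:Gamma} thus holds with the additional term
$\frac1{12}T^3A^3(b_k+O(T+a))$.

Next let $q_k=u_k/(1+u_k)$. By \eqref{eq:rec},
$e:=\delta+q_k=-\frac14T^2(p^2+p'^2)+O(T^3A^2+aTA)$. Since
$\delta^2=q_k^2+2e\delta-e^2$,
\[
 \tfrac12(p+p')\delta^2=\tfrac12(p+p')q_k^2-\tfrac14T^2(p'^4-p^4)+O(\varepsilon).
\]
As $u_{k+1}-u_k=T^2p'$, the trapezoidal rule with its remainder gives
\[
 \tfrac12p'(q_k^2+q_{k+1}^2)
 =\frac1{T^2}\int_{u_k}^{u_{k+1}}\frac{\xi^2d\xi}{(1+\xi)^2}
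 +\tfrac16T^4p'^3+O(\varepsilon).
\]
So the expression for $\Gamma_k$ in \eqref{eq:Gamma} equals
$L_{k+1}-L_k+\frac16T^4p'^3+O(\varepsilon)$, where
\[
 L_k=\Lambda(p_k)-\tfrac14T^2p_k^4-\tfrac12p_kq_k^2
 +\frac1{T^2}\int_0^{u_k}\frac{\xi^2d\xi}{(1+\xi)^2}.
\]

Now sum over the $O(1/T)$ indices $0\le k<n$. Since
$p_k=-A\sin kT+O(A(T+a))$ and $nT=2\pi+O(T+a)$, we have
$T\sum p_{k+1}^3=O(A^3(T+a))$. Since $p_0,p_n=O(TA)$, we have
$L_n-L_0=O(T^2A^2|p_n-p_0|+TA^2|v_n-v_0|)$. By comparison with \eqref{eq:osc},
$T\sum P_k$ lies between two positive absolute multiples of $A^2$. Substituting
into \eqref{eq:dH} and absorbing the error $O(aT^3A^3)$ into $\kappa$, we get
\eqref{eq:turn}.
\end{proof}

\subsection{The lower bound}
In \eqref{eq:turn} we have $p_n-p_0=O(TA)$, and \eqref{eq:crude} gives
$v_n-v_0=O(A(a+T^2))$. Thus
\[
 H_n-H_0=-\kappa aA^2+O(T^5A^3+aT^3A^3).
\]
Assume $T^5\le c_0a$, where $c_0>0$ is a small absolute constant. Then $H$ decreases
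geometrically from top to top. In view of \eqref{eq:crude}, every solution of
\eqref{eq:rec} with $v_0^2+p_0^2\le2$ tends to zero and satisfies
\begin{equation}\label{eq:bound}
 v_k^2+p_k^2\le(1+O(T))(v_0^2+p_0^2)\qquad\text{for all }k\ge0 .
\end{equation}

Consider now any trajectory of \eqref{eq:model}. By Lemma~\ref{lem:onesign}, we may
assume that it has a DU step and a later UD step. By \eqref{eq:steps}, the
intermediate level is at most $1/T$ on the former and exceeds $1/T$ on the latter.
So some up pulse has $m\le1/T<M$. Its width is at most $2T$, since otherwise
$E>2T(1/T-T)>1$. Replacing this width by $y$ does not affect later pulses, and
yields a state with $0<v\le2T$ and $0\le p<1$.

From this state the trajectory follows \eqref{eq:rec} up to and including the first
pulse that slips. Indeed, \eqref{eq:bound} gives $w=1/T+O(1)$, which excludes
overload. If no pulse slips, the trajectory locks. A slipping pulse has
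$|p|\ge1-O(T)$, so \eqref{eq:bound} forces $v^2=O(T)$ and $|p|=1+O(T)$. Later pulses
depend only on $v$ and on the part of this pulse after the skipped edge. That part
has $|p|=O(T)$. The trajectory thus restarts as a solution of \eqref{eq:rec} with
$v^2+p^2=O(T)$. By \eqref{eq:bound} it never slips again, and it locks. Hence
$\wn\Tp\ge(c_0a)^{1/5}$.

\subsection{The upper bound}
Fix a small absolute constant $A_0>0$, and then a small $c_1>0$. Let $N$ be a
sufficiently large even integer with $a\le c_1N^{-5}$. For $|\gamma|\le1/10$ and
$0<A\le A_0$, solve \eqref{eq:rec} with
\[
 T=\frac{2\pi}{N-\gamma},\qquad(v_0,p_0)=(A,\,TA/4).
\]
The pair $\big(A\cos(k+\frac14)T,\,-A\sin(k-\frac14)T\big)$ satisfies
$v_{k+1}=v_k+Tp_{k+1}$ and $\delta_k=-Tv_k$ up to $O(T^3A)$. By \eqref{eq:euler} and
the Gronwall inequality, it approximates $(v_k,p_k)$ within $O(TA(A+T))$ for
$k\le N+1$. Since $NT=2\pi+\gamma T$, the pairs $(p_k,p_{k+1})/(TA)$ at
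$k=0,N/2,N$ equal
\[
 \big(\tfrac14,-\tfrac34\big),\qquad
 \big(\tfrac\gamma2-\tfrac14,\tfrac\gamma2+\tfrac34\big),\qquad
 \big(\tfrac14-\gamma,-\tfrac34-\gamma\big)
\]
up to $O(A+T)$. Thus $0$ is a top, $j=N/2$, and $n=N$. With the same accuracy,
$\sigma_0=\frac12$ and $\sigma_j=\frac12+\gamma$. So the square bracket in
\eqref{eq:turn} lies in $[\frac12,1]$.

Consider the continuous functions $\Phi_1=p_N-Tv_N/4$ and $\Phi_2=v_N-A$ of
$(\gamma,A)$. The function $\Phi_1=TA(-\gamma+O(A+T))$ has opposite signs at
$\gamma=\pm1/10$. Where $\Phi_1=0$, the initial and final states both lie on the
ray $p=Tv/4$. There $H_N-H_0=2A\Phi_2(1+O(T))$, and the last term of
\eqref{eq:turn} is $O(T^3A^2|\Phi_2|)$. So $\Phi_2$ has the sign of the sum of the
first two terms of \eqref{eq:turn}. This sum is positive at $A=A_0$, by the choice
of $c_1$. It is negative at $A=A_1$ if $A_1\in(0,A_0)$ is small enough.

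By compactness, for large $\ell$ the function
$\Phi_2+\ell(2A-A_0-A_1)|\Phi_1|$ is positive on the whole side $A=A_0$ of the
rectangle $[-\frac1{10},\frac1{10}]\times[A_1,A_0]$, and negative on the side
$A=A_1$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that two continuous
functions on a rectangle have a common zero if the first has opposite signs on one
pair of opposite sides, and the second on the other pair. Hence $\Phi_1=\Phi_2=0$
at some point. This gives a cycle of period $N$. It has no slipping or overload,
because $A_0$ and $T$ are small, so it is a trajectory of \eqref{eq:model}.
Therefore $\wn\Tp\le2\pi/(N-\frac1{10})$.

For sufficiently small $a$, take the largest even $N$ with $a\le c_1N^{-5}$. This
gives $\wn\Tp=O(a^{1/5})$. For the remaining $a\le1/2$, the same estimate follows
from \eqref{eq:known}. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:four}}\label{app:four}
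For $1.042\le\lambda\le1.046$ put
\[
 T=2.70125-\lambda,\qquad a=\frac{1.5\lambda^2-1.2425\lambda+0.1808}{1.28},\qquad
 m=\lambda+a-1.45875,
\]
where the decimals are exact. These functions are monotone in $\lambda$, and
\[
 1.655<T<1.66,\qquad0.402<a<0.409,\qquad-0.015<m<0 .
\]
Consider four pulses joining the levels $m\to\lambda\to1.28\to0.64\to m$. None of
them slips. The UU, UD, and DD relations \eqref{eq:steps} read
\begin{gather*}
 (1.28-\lambda)\big(a+\tfrac{1.28+\lambda}2\big)=1-\lambda(T-\lambda+m),\qquad
 1.28\,(T+\lambda-1.92)=1,\\
 0.64\,(T-0.64+m)=1-0.64\,(0.96-a),
\end{gather*}
and they hold identically in $\lambda$. The DU relation is
\[
 (\lambda+a)^2-(m+a)^2+(0.64-a)^2=2 .
\]
Its left-hand side is below $1.993$ at $\lambda=1.042$ and above $2.005$ at
$\lambda=1.046$. At some intermediate $\lambda$ all four relations hold, which gives
the cycle. For $\zeta=a/2$ we obtain $\wn\Tp<1.66<\sqrt3=\min\{\sqrt3,1/a\}$.
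\hfill$\Box$

\end{document}
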